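\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Wass}{\mathcal W}

\begin{document}

\title{A square-root law for low-rank suppression in nonlinear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a linear network driven by slow, high-dimensional input, connectivity of rank $r$ suppresses at most $r$ dimensions of the response. We find what replaces this rule in nonlinear networks far from equilibrium. We study $N$ tanh units with i.i.d.\ stationary Gaussian inputs, coupled by a bounded background matrix plus a rank-$r$ matrix of arbitrary strength and alignment. We prove that all but $O(\sqrt{Nr\log N})$ principal components keep a variance of order one. This holds for every such input if the background has norm below one. For white input it holds for every bounded background, including chaotic ones. For norm below one, we also show that the activity outside the low-rank subspace is high-dimensional once a short record of the feedback is conditioned on. The bound is attained up to logarithms when $r\ge\log N$, and rank four can already suppress $N^{1/3}$ dimensions up to logarithms. These examples use white input, uniform self-inhibition, and very large weights whose size we do not estimate.
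\end{abstract}

\maketitle

\section{Introduction}

A few singular values dominate the connectivity of many biological and social networks~\cite{Thibeault}. The same networks receive input that differs from node to node. This leads to a basic question: How many dimensions of its response can a network control with $r$ dimensions of connectivity?

Wan and Rosenbaum~\cite{WR} studied this question near a stable equilibrium, in networks whose dominant singular values diverge with the network size, $N$. They found that these ``strongly low-rank'' networks suppress inputs aligned with their structure, and that amplification requires misaligned left and right singular vectors. In their linear theory for slow input, each effect is confined to at most $r$ directions. They left open what happens away from equilibrium, where the effective connectivity depends on the state and general statements appear hard to make. They proposed two directions: adding external input to the nonlinear framework of Ref.~\cite{Thibeault}, and combining high-dimensional input with chaos.

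Theories of nonlinear networks usually treat a particular random ensemble or a low-dimensional input~\cite{MO,LS,Clark1,Clark2,ShenHu}. Here we prove bounds that hold for each individual network. We assume nothing about the strength or alignment of the low-rank part, or about the existence of a stable equilibrium. Our main model is the tanh network of Ref.~\cite{WR} with i.i.d.\ Gaussian inputs.

We first show that, if the background connectivity has norm below one, low-rank feedback acts almost like an external signal. Suppose that the feedback is recorded and replayed into a copy of the network with fresh input. Outside the low-rank subspace, the two stationary distributions differ by only $O(\sqrt{Nr\log N})$ in squared Wasserstein distance, while the total variance is of order $N$. It follows that at most $O(\sqrt{Nr\log N})$ dimensions are suppressed. This count remains valid for backgrounds of any bounded norm when the input is not perfectly predictable from its past.

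We then show that the square root is real. With white input and sufficiently strong weights, rank four can suppress about $N^{1/3}$ dimensions, and rank $r\ge\log N$ can suppress about $\sqrt{Nr}$. In the latter range, and up to logarithms, the largest number of dimensions that a network can suppress is the geometric mean of its rank and its size.

\section{Suppression of many dimensions in a network with rank-four structure}

Consider the network
\begin{equation}\label{net}
\frac{dz}{dt}=-z+W\tanh(z)+b+x(t),\qquad W=W_0+W_1,
\end{equation}
where $z\in\R^N$, $N\ge2$, $b$ is constant, $W_0$ has rank at most $r\ge1$, and $\|W_1\|\le\rho$. Here $\rho$ bounds the operator norm. For the Gaussian backgrounds of Ref.~\cite{WR}, this norm is about twice the spectral radius.

If $\tanh$ is replaced by the identity and the input is slow with variance $v$ per node, then $\cov(z)\approx v[I-W]^{-1}[I-W]^{-T}$. For $\rho<1$, interlacing places the standard deviations of the principal components in the band
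\begin{equation}
\mathcal B=\left[\frac{\sqrt v}{1+\rho},\ \frac{\sqrt v}{1-\rho}\right],
\end{equation}
with at most $r$ exceptions on each side.

An informal example shows how nonlinearity changes this count. Use two ranks to broadcast an ``address,'' $\kappa\in\R^2$. Divide the nodes into $M$ groups, and let group $j$ saturate at $+1$ or $-1$ according to which side of the $j$th line through the origin contains $\kappa$. With suitable weights, the fluctuations of the groups form a landscape on the address plane, and $\kappa$ climbs it. Two more ranks supply fast noise, so that $\kappa$ quickly finds the highest point. Self-inhibition, $W_1=-\rho I$, then pushes down the pattern that $\kappa$ has selected, and $\kappa$ moves on.

The network thus shares one feedback channel among $M$ patterns. Adjacent patterns differ on $N/M$ nodes, and each is selected a fraction $1/M$ of the time. The force per pattern is about $\rho\sqrt{N/M}/M$, which beats the noise when $M\ll N^{1/3}$. With a higher-dimensional address, the patterns are closer to orthogonal and the force approaches $\rho\sqrt N/M$. This suggests a limit at $M\approx\sqrt N$. We next prove that no mechanism can do much better. Section~\ref{sharp} makes the example rigorous.

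\section{General limits on low-rank suppression}

We write $|\cdot|$ for the Euclidean norm and $Kf(t)=\int_{-\infty}^te^{-(t-s)}f(s)\,ds$.

\subsection{Assumption 1: Inputs are stationary, Gaussian, and independent across nodes.}

The components of $x$ are i.i.d.\ centered stationary Gaussian processes, and white noise is allowed. We assume that $\xi=Kx$ has continuous paths and variance $v\in(0,\infty)$ per node. No separation of timescales is needed. A \emph{stationary solution} of Eq.~\eqref{net} is a process that is jointly stationary with $\xi$ and satisfies $z=\xi+b+KW\tanh(z)$. It need not be unique.

\subsection{Assumption 2: Strong feedback acts through a low-dimensional signal.}

We consider jointly stationary, measurable processes $(w,y,\xi)$ with
\begin{equation}\label{gen}
w=\xi+K[F(w,y)].
\end{equation}
The feedback signal, $y$, may depend on the input in any way. We assume that $F$ is measurable, is $\rho$-Lipschitz in $w$, and satisfies $|F|\le F_0\sqrt N$. We also assume that, for some $R\ge1$, the range of $y$ can be divided into at most $e^R$ measurable cells such that
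\begin{equation}\label{cells}
|F(w,y)-F(w,y')|\le F_0\quad\text{whenever $|w|\le N$ and $y,y'$ share a cell.}
\end{equation}

Equation~\eqref{net} has this form with
\[
y=KW_0\tanh(z)\in\col(W_0),\qquad w=z-b-y,\qquad F(w,y)=W_1\tanh(w+y+b).
\]
Lemma~\ref{Lcells} shows that we can take $F_0=\rho$ and $R=6r\log N$, \emph{however large $W_0$ is}. Note that $w$ and $z-b$ agree in every direction orthogonal to $\col(W_0)$.

Other nonlinearities are covered as well. If $y$ lies in the unit ball of $\R^r$ and $F$ is $\sigma$-Lipschitz in $y$, a covering of the ball gives Eq.~\eqref{cells} with $R=1+r\log(1+4\sigma/F_0)$.

\subsection{Low-rank feedback can be replaced by its replay under Assumptions 1 and 2.}

Let $\rho<1$, and let $\tilde\xi$ be a copy of $\xi$ that is independent of everything else. The \emph{replayed network} is
\begin{equation}\label{replay}
\tilde w=\tilde\xi+K[F(\tilde w,y)].
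\end{equation}
It receives the same signal $y$, but $y$ can no longer react to its input. By contraction in the supremum norm, Eq.~\eqref{replay} has a unique solution, which is jointly stationary with $(y,\tilde\xi)$. Let $\Wass$ denote the quadratic Wasserstein distance.

\begin{theorem}\label{T1}
Consider Eq.~\eqref{gen} under Assumptions 1 and 2 with $\rho<1$. There is a random variable $\theta$, consisting of $\lceil\sqrt{N/R}\rceil$ random past times and the cells occupied by $y$ at those times, with the following properties. The constants $C,c>0$ depend only on $\rho$, $F_0$ and $v$.

(a) The network is close to its replay:
\[
\E\,\Wass^2\big(\law(w(0)\mid\theta),\ \law(\tilde w(0)\mid\theta)\big)\le C\sqrt{NR}.
\]

(b) The eigenvalues $\mu_k$ of the residual covariance, $\E\cov(w(0)\mid\theta)$, satisfy
\[
\sum_{k=1}^N\dist(\sqrt{\mu_k},\mathcal B)^2\le C\sqrt{NR}.
\]

(c) If $R\le cN$, the participation ratio $(\sum_k\mu_k)^2/\sum_k\mu_k^2$ is at least $cN/R$. For Eq.~\eqref{net}, with $R=6r\log N$, the same holds for the residual covariance of the projection of $z$ onto $\col(W_0)^\perp$.
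\end{theorem}

The covariance of $w$ is therefore a shared part, explained by a short record of the feedback, plus a high-dimensional residual. At fixed rank, the residual has dimension at least of order $N/\log N$. This is true whether the feedback is steady, multistable, oscillating or chaotic.

\subsection{A square-root bound on the number of suppressed dimensions}

To allow $\rho\ge1$, define the unpredictable part of the future input by
\[
\xi^+(t)=\xi(t)-\E[\xi(t)\mid\xi(s),\,s\le0],\qquad t\ge0,
\]
and let $v_t$ be its variance per node. We call a solution \emph{causal} if $\xi^+$ is independent of $(z(s),\xi(s))_{s\le0}$. For white input, the stationary diffusion is causal and $v_t=v(1-e^{-2t})$.

\begin{theorem}\label{T2}
Consider a stationary solution of Eq.~\eqref{net} under Assumption 1. Suppose that either

(i) $\rho<1$, and set $\lambda_*=v/(1+\rho)^2$; or

(ii) $\rho>0$ is arbitrary, the solution is causal, and $\lambda_*=v_T/4>0$, where $T=1/(3\rho)$.

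Then, for $0<\epsilon<1$, the number of eigenvalues of $\cov(z)$ below $(1-\epsilon)\lambda_*$ is at most
\[
r+\frac{C}{\epsilon^2\lambda_*}\sqrt{Nr\log N},
\]
where $C$ depends only on $\rho$ and $v$.
\end{theorem}

In case (i), the floor $\lambda_*$ is the same as in the linear theory. Case (ii) includes random backgrounds in the chaotic phase. Both theorems are proved in Appendices~\ref{Asample} and~\ref{Aupper}.

The square root comes from a tradeoff. Replacing the history of $y$ by $n$ random samples changes $w$ by $O(N/n)$ in mean square. The samples carry at most $nR$ nats of information about the input, so their dependence on the input can be removed at a cost of $O(nR)$. The two costs are equal at $n=\sqrt{N/R}$.

\section{Networks that attain the square-root bound}\label{sharp}

From now on, ``white input'' means $x=\sqrt2\,dB/dt$ for a standard Brownian motion $B$, so that $v=1$. Equation~\eqref{net} then has a unique invariant distribution, and covariances refer to it.

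\begin{theorem}\label{T3}
Fix $\rho,\epsilon>0$, and consider Eq.~\eqref{net} with white input, $b=0$ and $W_1=-\rho I$. For all $4\le r\le N$, there is a matrix $W_0$ of rank at most $r$ for which $\cov(z)$ has at least
\[
c\,\frac{\sqrt{Nr}}{(\log N)^{3/4}}\;N^{-1/(4d-2)},\qquad d=\lfloor r/2\rfloor,
\]
eigenvalues below $\epsilon$. The constant $c>0$ depends only on $\rho$ and $\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{Alower}. The power of $N$ is $1/3$ at rank four and $2/5$ at rank six, and it tends to $1/2$ as the rank grows. For $r\ge\log N$, the last factor is at least $1/e$, so Theorems~\ref{T2} and~\ref{T3} agree up to a factor of order $(\log N)^{5/4}$. All connections between distinct nodes in these networks come from $W_0$.

\section{Conditions under which suppression stays low-dimensional}

The networks in Theorem~\ref{T3} sum nonlinear outputs, have large weights, and amplify some directions. Each of these features is needed.

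\begin{proposition}\label{P1}
(a) Let $dz/dt=G(z,Wz)+x$ with white input, where $G$ is $C^1$ and its two partial Jacobians have norms at most $L_1$ and $L_2$. Under any invariant distribution with finite variance, at most $k$ eigenvalues of $\cov(z)$ lie below $1/(L_1+L_2\sigma_{k+1})$. Here $\sigma_{k+1}$ is the $(k+1)$th largest singular value of $W$.

(b) For Eq.~\eqref{net} with white input, at most $\|W_0\|_F^2$ eigenvalues of $\cov(z)$ lie below $1/(2+2\rho)$, where $\|\cdot\|_F$ is the Frobenius norm.

(c) For a stationary solution of Eq.~\eqref{net} under Assumption 1 with $\rho<1$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\cov(z)$ satisfy $\sum_k\dist(\sqrt{\lambda_k},\mathcal B)^2\le Cr(1+\lambda_1)$, where $C$ depends only on $\rho$ and $v$.
\end{proposition}

The proof is in Appendix~\ref{Aprop}. Part (b) separates weakly from strongly low-rank networks under white input. If $r$ and $\|W_0\|$ are bounded, so is the number of suppressed dimensions. If $\|W_0\|$ may diverge at any prescribed rate, this number can diverge at rank four, as one sees by padding the networks of Theorem~\ref{T3} with unconnected nodes. Part (c) shows that the linear picture survives whenever no direction is strongly amplified.

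\section{Discussion}

Under our assumptions, and when $r\log N\ll N$, low-rank feedback cannot remove the high-dimensional response to high-dimensional input. It can add shared variability on top of that response, and it can cancel a vanishing fraction of the dimensions. The number that it cancels can nevertheless far exceed its rank. Counting weak principal components is therefore not a safe way to estimate the rank of a strongly coupled nonlinear network.

Several questions remain. For fixed $r\ge4$, the optimal exponent lies between $1/2-1/(4\lfloor r/2\rfloor-2)$ and $1/2$, and we have not determined it. The weights in Theorem~\ref{T3} come from a limiting argument. We do not know how many dimensions can be suppressed under the balanced scaling $\|W_0\|\sim\sqrt N$. Our results concern $z$, not the rates $\tanh(z)$, which can be frozen by saturation. Finally, we do not decide when a nonlinear network has large outlying principal components, which is the question addressed by the alignment criterion of Ref.~\cite{WR} in the linear case.

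\appendix

\section{Relation to earlier work}

Suppression by low-rank feedback was analyzed in linear networks in Refs.~\cite{WR,MCM}. Tetzlaff et al.~\cite{Tetzlaff} explained decorrelation by comparing a network with a version whose feedback loop is opened. Our replayed network is a comparison of the same kind.

For nonlinear networks, mean-field theories treat weak~\cite{MO} or strong~\cite{LS} low-rank structure with low-dimensional input. Other theories compute covariance spectra or dimensions in random ensembles~\cite{Clark1,Clark2,ShenHu}. They give more detailed predictions than ours within those ensembles. Thibeault et al.~\cite{Thibeault} bound the error of dimension reduction for general networks, without input. Schmutz et al.~\cite{Schmutz} show that a nonlinearity can spread low-dimensional latent dynamics over many principal components. That effect adds shared variance, whereas Theorem~\ref{T3} removes variance supplied by independent inputs.

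If $W_1$ is diagonal, the measures $\nu_\theta$ below are products, so the law of $w$ is close to a mixture of product measures. This parallels the results of Eldan~\cite{Eldan} and Austin~\cite{Austin} for Gibbs measures of low complexity. Our dynamics need not be reversible and have no known stationary density.

The upper bound combines Maurey's sampling method~\cite{Pisier} with Talagrand's transport inequality~\cite{Talagrand}. Bounding the effect of adaptivity by mutual information is an idea also used in Ref.~\cite{RussoZou}. The lower bound resembles metadynamics~\cite{Laio}, in which a particle flattens the landscape it explores, and its geometric step is close in spirit to discrepancy bounds for half-spaces~\cite{Alexander}. To our knowledge, neither half of the square-root law was known before.

\section{Sampling the feedback signal}\label{Asample}

\begin{lemma}\label{Lcells}
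Equation~\eqref{net} satisfies Assumption 2 with $F_0=\rho$ and $R=6r\log N$.
\end{lemma}

\begin{proof}
Only Eq.~\eqref{cells} needs checking. Classify $y\in\col(W_0)$ by the truth values of the inequalities $y_i+b_i\ge t$, for $i\le N$ and $t\in N^{-1/2}\mathbb Z\cap[-3N,3N]$. These are at most $7N^{5/2}$ half-spaces in dimension at most $r$. They define at most $(7N^{5/2}+1)^r\le e^R$ cells.

Let $y,y'$ share a cell. For each $i$, either $|y_i-y_i'|\le N^{-1/2}$, or $y_i+b_i$ and $y_i'+b_i$ have the same sign and magnitude at least $2N$. If $|w|\le N$, the two values of $\tanh$ at node $i$ then differ by at most $\max(N^{-1/2},1-\tanh N)=N^{-1/2}$. Summing squares and applying $W_1$ finishes the proof.
\end{proof}

We write $\|X\|_2=(\E|X|^2)^{1/2}$. After a change of time, both upper bounds will follow from the equation
\begin{equation}\label{avg}
w(u)=m(u)+\xi(u)+\frac{a(u)}{u}\int_0^uF(w(s),y(s))\,ds,\qquad 0<u\le1.
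\end{equation}
For the rest of this appendix, we assume the following.
\begin{itemize}
\item $F$ is as in Assumption 2, with $R\le N$, and $y$ is any measurable process.
\item $a$ is deterministic, $0\le a\le\alpha\le1$, and $\gamma=\alpha\rho<1$.
\item $\xi$ is a centered Gaussian process, independent of the process $m$, with $\cov(\xi(u))\preceq vI$.
\item $\E|w(u)|^2\le C_0N$ for all $u$.
\end{itemize}
Constants $C$ depend only on $\gamma,\rho,F_0,v$ and $C_0$.

Set $n=\lceil\sqrt{N/R}\rceil$, $p=\lceil1/(1-\gamma)\rceil$ and $J=p+n-1$. Divide $(0,1]$ into the $n$ intervals $I_k=(t_{k-1},t_k]$, $p\le k\le J$, where $t_k=\binom kp/\binom Jp$. Their lengths are nondecreasing, and $|I_k|/t_k=p/k$. Draw each $u_k$ uniformly from $I_k$, independently of everything else, and put $u_{J+1}=1$.

Fix a representative of each cell, and let $\hat y_k$ represent the cell of $y(u_k)$. Define
\[
\theta=\big(m,\ (u_k,\hat y_k)_{p\le k\le J}\big),\qquad Z=(Z_k)_{p\le k\le J+1},\qquad Z_k=\xi(u_k).
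\]
Starting from $\hat S_{p-1}=0$, run the recursion
\[
\hat w_k=m(u_k)+Z_k+a(u_k)\hat S_{k-1},\qquad
\hat S_k=\Big(1-\frac pk\Big)\hat S_{k-1}+\frac pk\,F(\hat w_k,\hat y_k).
\]
Call the output $\hat w_{J+1}=\Phi_\theta(Z)$. Each $\hat S_k$ is an average of values of $F$. Hence a change $\delta Z$ moves every $\hat w_k$ by at most $\max_j|\delta Z_j|/(1-\gamma)$, and
\begin{equation}\label{lip}
\big|\Phi_\theta(Z+\delta Z)-\Phi_\theta(Z)-\delta Z_{J+1}\big|\le\frac{\gamma}{1-\gamma}\max_j|\delta Z_j|.
\end{equation}

On an enlarged probability space, write $Z_k=\Lambda_kg$. Here $g$ is a standard Gaussian vector independent of $m$ and the sampling times. The matrices $\Lambda_k$ depend only on those times and satisfy $\Lambda_k\Lambda_k^T\preceq vI$. The map $g\mapsto\Phi_\theta(\Lambda g)$ is then $\sqrt v/(1-\gamma)$-Lipschitz. For fixed $\theta$, let $\nu_\theta$ be the image of the standard Gaussian measure under this map.

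\begin{lemma}\label{Lsample}
We have $\|w(1)-\Phi_\theta(Z)\|_2^2\le CN/n$ and
$\E\,\Wass^2(\law(w(1)\mid\theta),\nu_\theta)\le C\sqrt{NR}$.
\end{lemma}

\begin{proof}
Write $f(u)=F(w(u),y(u))$ and $\bar f(u)=u^{-1}\int_0^uf$. Define $S_{p-1}=0$ and
\[
S_k=\sum_{j=p}^k\frac{|I_j|}{t_k}f(u_j)=\Big(1-\frac pk\Big)S_{k-1}+\frac pk\,f(u_k).
\]
Given the dynamics, $S_k$ is a sum of independent terms with mean $\bar f(t_k)$. Its weights sum to one and are at most $p/k$. Therefore $\|S_k-\bar f(t_k)\|_2^2\le F_0^2Np/k$. For $u\in I_k$ with $k>p$, we also have $|\bar f(u)-\bar f(t_{k-1})|\le2F_0\sqrt N\,p/k$. Using $|\bar f|\le F_0\sqrt N$ for $k=p$, we obtain
\[
\|\bar f(u_k)-S_{k-1}\|_2\le C\sqrt{N/k},\qquad p\le k\le J+1.
\]
With $e_k=\|S_k-\hat S_k\|_2$, this gives
\begin{equation}\label{werr}
\|w(u_k)-\hat w_k\|_2\le\alpha e_{k-1}+C\sqrt{N/k}.
\end{equation}

By Eq.~\eqref{cells} and Markov's inequality,
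\[
\|f(u_k)-F(w(u_k),\hat y_k)\|_2^2\le F_0^2+4F_0^2N\cdot C_0N/N^2\le C.
\]
Since $k\le p+N$, the right side is at most $CN/k$. Comparing the recursions for $S_k$ and $\hat S_k$ now yields
\[
e_k\le\Big(1-\frac pk\Big)e_{k-1}+\frac pk\Big(\gamma e_{k-1}+C\sqrt{N/k}\Big).
\]
Because $p(1-\gamma)\ge1$, it follows that $ke_k\le(k-1)e_{k-1}+C\sqrt{N/k}$. Summing gives $e_J\le C\sqrt{N/J}$. The first assertion follows from Eq.~\eqref{werr} with $k=J+1$.

The vector $g$ is independent of $m$ and the times, and the $n$ cells take at most $e^{nR}$ joint values. The mutual information between $g$ and $\theta$ is therefore at most $nR$. This information is the mean relative entropy of $\law(g\mid\theta)$ with respect to the standard Gaussian measure, $\mathcal N$. Talagrand's inequality~\cite{Talagrand} states that $\Wass^2(\mu,\mathcal N)\le2\,\mathrm{KL}(\mu\|\mathcal N)$ for every probability measure $\mu$. Applying it, followed by the Lipschitz map above, gives
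\[
\E\,\Wass^2(\law(\Phi_\theta(Z)\mid\theta),\nu_\theta)\le\frac{2vnR}{(1-\gamma)^2}.
\]
The triangle inequality and $N/n+nR\le3\sqrt{NR}$ complete the proof.
\end{proof}

\section{Proofs of the replay theorem and the square-root bound}\label{Aupper}

We need two elementary facts. First, let $\mu_k$ and $\mu_k'$ be the ordered eigenvalues of $\E\cov(X\mid\theta)$ and $\E\cov(X'\mid\theta)$. Then
\begin{equation}\label{mirsky}
\sum_k\Big(\sqrt{\mu_k}-\sqrt{\mu_k'}\Big)^2\le\E\,\Wass^2(\law(X\mid\theta),\law(X'\mid\theta)).
\end{equation}
To see this, couple $X$ and $X'$ optimally given $\theta$. The numbers $\sqrt{\mu_k}$ are the singular values of the map $e\mapsto e\cdot(X-\E[X\mid\theta])$ from $\R^N$ to $L^2$. Mirsky's inequality~\cite{Mirsky} bounds the left side by the squared Hilbert--Schmidt distance between the two maps, which is at most $\E|X-X'|^2$.

Second, in a Hilbert space and for $\rho<1$,
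\begin{equation}\label{ball}
\|\Delta-\delta\|\le\rho\|\Delta\|\quad\Longrightarrow\quad
\langle\Delta,\delta\rangle\ge\frac{\|\delta\|^2}{1+\rho}\quad\text{and}\quad\|\Delta\|\le\frac{\|\delta\|}{1-\rho}.
\end{equation}
Indeed, the hypothesis places $\Delta$ in the ball with center $\delta/(1-\rho^2)$ and radius $\rho\|\delta\|/(1-\rho^2)$.

\begin{proof}[Proof of Theorem~\ref{T1}]
Both $\E|w|^2$ and $\E|\tilde w|^2$ are at most $(\sqrt v+F_0)^2N$, so the theorem is trivial if $R>N$. Otherwise, the substitution $u=e^t$ turns Eq.~\eqref{gen}, for $t\le0$, into Eq.~\eqref{avg} with $m=0$, $a=1$ and $\gamma=\rho$. By Lemma~\ref{Lsample}, $\law(w(0)\mid\theta)$ is within mean squared distance $C\sqrt{NR}$ of $\nu_\theta$.

Apply the first assertion of that lemma to the replayed network, using the same sampling times. The variable $\theta$ is unchanged, and the samples $\tilde Z$ of $\tilde\xi$ satisfy $\law(\Phi_\theta(\tilde Z)\mid\theta)=\nu_\theta$. Thus $\law(\tilde w(0)\mid\theta)$ is also within $C\sqrt{NR}$ of $\nu_\theta$. This proves (a).

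The Gaussian Poincar\'e inequality gives $\cov(\nu_\theta)\preceq v(1-\rho)^{-2}I$. By Eq.~\eqref{mirsky}, this controls the terms in (b) that lie above $\mathcal B$.

For the terms below $\mathcal B$, fix a unit vector $e$ and reflect the fresh input: $\xi'=\tilde\xi-2e(e\cdot\tilde\xi)$. Let $w'$ solve Eq.~\eqref{replay} with $\xi'$ in place of $\tilde\xi$. At time zero, set $\Delta=\tilde w-w'$ and $\delta=\tilde\xi-\xi'$. Joint stationarity and Minkowski's inequality give $\|\Delta-\delta\|_2\le\rho\|\Delta\|_2$.

The reflection preserves the law of $(y,\tilde\xi)$ and exchanges $\tilde w$ with $w'$. Hence $\E[\Delta\cdot\delta]=4\E[(e\cdot\tilde w)(e\cdot\tilde\xi)]$. Since $\|\delta\|_2^2=4v$, Eq.~\eqref{ball} gives $\E[(e\cdot\tilde w)(e\cdot\tilde\xi)]\ge v/(1+\rho)$. The variable $\tilde\xi(0)$ is centered and independent of $\theta$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{floor}
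\E\cov(\tilde w(0)\mid\theta)\succeq v(1+\rho)^{-2}I.
\end{equation}
Together with (a) and Eq.~\eqref{mirsky}, this proves (b).

By (b), $\sum_k\mu_k^2\le CN+C(\sqrt{NR})^2\le CNR$. Also, any $N/2$ or more of the $\mu_k$ sum to at least $cN-C\sqrt{NR}$. This proves the first statement in (c). Compression to $\col(W_0)^\perp$ does not increase the sum of squared eigenvalues, and it leaves a trace at least equal to the sum of the $N-r$ smallest. Since $r\le R\le N/2$, the second statement follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
We may assume that $R=6r\log N\le N$, since otherwise the bound exceeds $N$ for a suitable $C$. We first show that, in both cases, some residual covariance of $w$ has eigenvalues satisfying
\begin{equation}\label{deficit}
\sum_k\big(\sqrt{\lambda_*}-\sqrt{\mu_k}\big)_+^2\le C\sqrt{NR}.
\end{equation}
In case (i), this follows from Theorem~\ref{T1}(b).

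In case (ii), write, for $0\le t\le T$,
\[
w(t)=m(t)+\xi^+(t)+\int_0^te^{-(t-s)}F(w(s),y(s))\,ds,
\]
where $m(t)=\xi(t)-\xi^+(t)+e^{-t}(w(0)-\xi(0))$. By causality, $m$ is independent of $\xi^+$. By stationarity, $v_t\le v_T\le v$. The substitution $u=(e^t-1)/(e^T-1)$ gives Eq.~\eqref{avg} with $a=1-e^{-t}$ and $\gamma\le\rho T=1/3$.

For a unit vector $e$, the vector $h=\Lambda_{J+1}^Te/\sqrt{v_T}$ also has unit length. Replacing $g$ by $g+sh$, with $s>0$, changes $Z_{J+1}$ by $s\sqrt{v_T}\,e$ and every $Z_k$ by at most $s\sqrt{v_T}$. By Eq.~\eqref{lip}, it increases $e\cdot\Phi_\theta(\Lambda g)$ by at least $s\sqrt{v_T}/2$. For fixed $\theta$ and standard Gaussian $g$, integration by parts therefore gives
\[
\cov\big(e\cdot\Phi_\theta(\Lambda g),\ h\cdot g\big)\ge\sqrt{v_T}/2.
\]
Hence $\cov(\nu_\theta)\succeq(v_T/4)I$. Lemma~\ref{Lsample} and Eq.~\eqref{mirsky} give Eq.~\eqref{deficit} for $\E\cov(w(T)\mid\theta)$.

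Now suppose that $\cov(z)$ has $j$ eigenvalues below $(1-\epsilon)\lambda_*$. The span of their eigenvectors meets $\col(W_0)^\perp$ in dimension at least $j-r$. On this intersection, $z$ and $w$ have equal variances. Since $\cov(w)$ dominates every residual covariance, at least $j-r$ of the $\mu_k$ lie below $(1-\epsilon)\lambda_*$. Each contributes at least $\epsilon^2\lambda_*/4$ to Eq.~\eqref{deficit}.
\end{proof}

\section{Construction of networks that suppress many dimensions}\label{Alower}

Theorem~\ref{T3} will follow by placing copies of one network side by side.

\begin{lemma}\label{Lblock}
In the setting of Theorem~\ref{T3}, there is a constant $C_1=C_1(\rho,\epsilon)\ge1$ with the following property. For all integers $d,M\ge2$, some network with $\operatorname{rank}(W_0)\le2d$ and at most
\[
2d+C_1M^{2+1/(d-1)}\sqrt{\log M}
\]
nodes has at least $M/2$ covariance eigenvalues below $\epsilon$.
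\end{lemma}

\begin{proof}
\emph{Step 1: Sign patterns.} For a unit vector $p\in\R^d$ and $0<s<1$, the unit vectors $p'$ with $(p\cdot p')^2>1-s^2$ occupy a fraction at most $s^{d-1}$ of the sphere. This follows by rescaling $\int_0^st^{d-2}(1-t^2)^{-1/2}dt$. We can therefore choose unit vectors $p_1,\dots,p_M$, one at a time, with
\[
(p_a\cdot p_{a'})^2\le1-M^{-2/(d-1)},\qquad a\ne a'.
\]
Let $s(g)=(\sgn(g\cdot p_a))_{a\le M}$. For standard Gaussian $g\in\R^d$,
\[
\E[s_a(g)s_{a'}(g)]=\frac2\pi\arcsin(p_a\cdot p_{a'})=\sum_{k\text{ odd}}c_k\,(p_a\cdot p_{a'})^k,\qquad c_k\ge ck^{-3/2}.
\]
Each matrix $[(p_a\cdot p_{a'})^k]$ is positive semidefinite. For $k\ge2M^{2/(d-1)}\log(2M)$, its off-diagonal entries have magnitude at most $1/(2M)$, so it dominates $I/2$. Summing over these $k$ gives
\[
\E[s(g)s(g)^T]\succeq\eta I,\qquad\eta=c\,M^{-1/(d-1)}(\log M)^{-1/2},
\]
with an absolute constant $c>0$.

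Batson, Spielman and Srivastava~\cite{BSS} proved that any finite sum $Q=\sum_iq_iq_i^T$ in $\R^M$ can be reweighted, with at most $4M$ positive weights and the rest zero, so that it lies between $Q$ and $9Q$. Apply this to the expectation above, which is a finite sum over sign patterns. We obtain vectors $g_1,\dots,g_L$, with $L\le4M$ and all $g_j\cdot p_a\ne0$, and weights $\omega_j>0$ such that $\sum_j\omega_js(g_j)s(g_j)^T\succeq\eta I$. Taking traces shows that $\sum_j\omega_j\le9$.

Let $n=C_2M^2/\eta$, with $C_2\ge1$ to be chosen, and let $n_j=\lceil n\omega_j\rceil$. Then
\begin{equation}\label{frame}
\sum_jn_js(g_j)s(g_j)^T\succeq n\eta I,\qquad\sum_jn_j\le9n+4M.
\end{equation}

\emph{Step 2: The network.} We use parameters $\beta,\Gamma,A\ge1$. For each $j$, create a group of $n_j$ pairs of nodes $(i,i')$. Also create $d$ anchor nodes. Give each of these nodes, $l$, a vector $u_l\in\R^d$ and a coefficient $\chi_l$. In group $j$, set
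\[
(u_i,\chi_i)=(\Gamma g_j,\,2\beta),\qquad(u_{i'},\chi_{i'})=(2\Gamma g_j,\,-\beta).
\]
For the anchors, the $u_l$ are the standard basis vectors and $\chi_l=-1$. Define
\[
\Psi(\kappa,w)=\sum_l\chi_l\log\cosh(w_l+u_l\cdot\kappa).
\]
Add $d$ noise nodes with state $\zeta\in\R^d$, and consider the system
\begin{equation}\label{lift}
\begin{aligned}
dw_l&=-[w_l+\rho\tanh(w_l+u_l\cdot\kappa)]\,dt+\sqrt2\,dB_l,\\
d\zeta&=-[\zeta+A\tanh\zeta]\,dt+\sqrt2\,dB^\zeta,\\
d\kappa&=[-\kappa+\Gamma\nabla_\kappa\Psi(\kappa,w)+\sqrt\Gamma A\tanh\zeta]\,dt.
\end{aligned}
\end{equation}
Put $z_l=w_l+u_l\cdot\kappa$. Since $\nabla_\kappa\Psi=\sum_l\chi_lu_l\tanh z_l$, the vector $((z_l),\zeta)$ solves Eq.~\eqref{net} with $b=0$ and $W_1=-\rho I$. The column space of $W_0$ lies in the span of the vectors $(u_l\cdot\kappa)_l$ and the $d$ noise coordinates. Its rank is thus at most $2d$.

The drift in Eq.~\eqref{lift} is a linear decay plus a bounded smooth term. The system therefore has an invariant distribution, with all moments finite, and we work under it. Its image is the invariant distribution of the network. Each $w_l$ is within $\rho$ of a stationary Ornstein--Uhlenbeck process, so the moments of $w$ are bounded uniformly in $\beta,\Gamma,A$.

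The directions that we will suppress lie among the orthonormal coordinates
\[
Y_j=\frac1{\sqrt{5n_j}}\sum_{(i,i')\in j}(2z_i-z_{i'})=\frac1{\sqrt{5n_j}}\sum_{(i,i')\in j}(2w_i-w_{i'}),\qquad j\le L.
\]
They satisfy $dY=-(Y+H)\,dt+\sqrt2\,dB^Y$ for a standard Brownian motion $B^Y$, where
\[
H_j=\frac\rho{\sqrt{5n_j}}\sum_{(i,i')\in j}(2\tanh z_i-\tanh z_{i'}).
\]
For $q\in\R^d$, define the landscape
\[
X(q)=\sum_j\sqrt{5n_j}\,\sgn(g_j\cdot q)\,Y_j.
\]
It is odd in $q$ and constant on each of the finitely many open cones cut out by the hyperplanes $g_j^\perp$. Let $X^*$ be its largest value on these cones.

\emph{Step 3: The address equilibrates.} The number of nodes is fixed from here on. The variable $q=\kappa+\sqrt\Gamma\zeta$ satisfies
\[
dq=[-q+\Gamma\nabla_\kappa\Psi(\kappa,w)]\,dt+\sqrt{2\Gamma}\,dB^\zeta.
\]
Each coordinate of $\zeta$ has density proportional to $e^{-t^2/2}(\cosh t)^{-A}$, so $\|\zeta\|_2\to0$ as $A\to\infty$. Given $\beta$ and $\Gamma$, choose $A$ so large that
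\begin{equation}\label{chooseA}
\Gamma\,\|\nabla_\kappa\Psi(\kappa,w)-\nabla_\kappa\Psi(q,w)\|_2^2\le1,\qquad
\max_l\|u_l\cdot(\kappa-q)\|_2\le1/\Gamma.
\end{equation}
This is possible because $\nabla_\kappa\Psi$ is Lipschitz and does not depend on $A$.

We use the following theorem of Bogachev and R\"ockner~\cite{BR}; see also Theorem 3.1.2 of Ref.~\cite{BKRS}. Suppose that a probability measure $\mu$ on a Euclidean space and a vector field $D\in L^2(\mu)$ satisfy $\int(\Delta f+D\cdot\nabla f)\,d\mu=0$ for all $f\in C_c^\infty$. Then $\mu$ has a density $P$ with $\sqrt P\in H^1$. Moreover, $\nabla P/P$ is the orthogonal projection of $D$ onto the closure of $\{\nabla f:f\in C_c^\infty\}$ in $L^2(\mu)$.

By It\^o's formula, this applies to the law of $(q/\sqrt\Gamma,w)$, with $D$ equal to the conditional expectation of the drift given $(q,w)$. Let $\Psi_\Gamma(q,w)=\Psi(q,w)-|q|^2/(2\Gamma)$. Both $\Psi_\Gamma$ and its gradient are square integrable, so a cutoff argument places the gradient in the closure above.

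In the rescaled coordinates, the first components of $D$ and $\nabla\Psi_\Gamma$ differ by at most $1$ in $L^2$, by Eq.~\eqref{chooseA}. Their $w$ components are bounded in $L^2$ independently of $\Gamma$, since $|\partial\Psi/\partial w_l|\le|\chi_l|$. Projections do not increase norms. Returning to the variable $q$, we conclude that
\begin{equation}\label{fisher}
\E\,|\nabla_q\log P-\nabla_q\Psi_\Gamma|^2\le C_\beta/\Gamma,
\end{equation}
where $C_\beta$ does not depend on $\Gamma$.

Let $\pi_w$ be the probability measure proportional to $e^{\Psi_\Gamma(q,w)}dq$. For fixed $\beta$, its Poincar\'e constant, $C_P(w)$, is bounded on bounded sets of $w$, uniformly in $\Gamma$. To see this, note that the anchors and the quadratic term give a product of log-concave densities, proportional to $e^{-t^2/(2\Gamma)}/\cosh(t+w_l)$. Their variances are bounded in the same uniform sense. On the line, the Poincar\'e constant of a log-concave density is at most $12$ times its variance~\cite{Bobkov}, and Poincar\'e inequalities tensorize. Each pair adds to $\Psi_\Gamma$ a term of magnitude at most $\beta(2|w_i|+|w_{i'}|+2\log2)$. A bounded perturbation multiplies the constant by at most the exponential of its oscillation~\cite{HS}.

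Apply the Poincar\'e inequality to $h_w=(d\law(q\mid w)/d\pi_w)^{1/2}$. For almost every $w$, the total variation distance satisfies
\[
d_{TV}(\law(q\mid w),\pi_w)^2\le1-\Big(\int h_w\,d\pi_w\Big)^2\le\frac{C_P(w)}4\,\E\big[|\nabla_q\log P-\nabla_q\Psi_\Gamma|^2\,\big|\,w\big].
\]
By Eq.~\eqref{fisher} and the uniform moment bounds on $w$, this distance tends to zero in probability as $\Gamma\to\infty$.

\emph{Step 4: The address finds the top of the landscape.} For $g_j\cdot q\ne0$, as $\Gamma\to\infty$,
\[
2\log\cosh(w_i+\Gamma g_j\cdot q)-\log\cosh(w_{i'}+2\Gamma g_j\cdot q)\to\sgn(g_j\cdot q)(2w_i-w_{i'})-\log2,
\]
locally uniformly in $w$. Let $\pi_w^0$ be the probability measure with density proportional to $\prod_{\text{anchors }l}1/\cosh(w_l+u_l\cdot q)$. By dominated convergence, $\pi_w$ tends in total variation, locally uniformly in $w$, to the probability measure $\pi^\infty_w\propto e^{\beta X}\pi_w^0$. Nonnegativity of relative entropy gives
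\[
\beta\int X\,d\pi_w^\infty\ge\log\int e^{\beta X}d\pi_w^0\ge\beta X^*+\log\min_{\text{cones }\mathcal C}\pi_w^0(\mathcal C).
\]
The last term is locally bounded in $w$ and does not depend on $\beta$. Hence $X^*-X(q)\to0$ in probability if we let $\Gamma\to\infty$ and then $\beta\to\infty$.

For fixed $\beta$, the measures $\pi_w^\infty$ put vanishing mass near the hyperplanes $g_j^\perp$, locally uniformly in $w$. With Eq.~\eqref{chooseA}, this shows that $\tanh z_l-\sgn(g_j\cdot q)\to0$ in probability for every node $l$ of group $j$. Consequently $Y\cdot H-\rho X(q)/5\to0$ in probability as $\Gamma\to\infty$.

Both $|Y\cdot H|$ and $X^*$ are bounded by a fixed multiple of $|Y|$, whose moments are uniformly bounded. We can therefore fix $\beta$, and then $\Gamma$, such that
\begin{equation}\label{top}
\E\Big[|Y|\,\big|Y\cdot H-\rho X^*/5\big|\Big]\le1.
\end{equation}

\emph{Step 5: Suppression.} It\^o's formula for $|Y|^3$ and stationarity give
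\[
\E[|Y|\,Y\cdot H]=\E[(L+1)|Y|-|Y|^3]\le(L+1)^{3/2}.
\]
By Eq.~\eqref{top}, $\E[|Y|X^*]\le CM^{3/2}/\rho$ with an absolute constant $C$.

Let $S$ be the $M\times L$ matrix with columns $\sqrt{5n_j}\,s(g_j)$, and let $\Pi$ be the orthogonal projection onto its row space. By Eq.~\eqref{frame}, $SS^T\succeq n\eta I$, so this space has dimension $M$. Since $(SY)_a=X(p_a)$ and $X$ is odd,
\[
X^*\ge|SY|/\sqrt M\ge\sqrt{n\eta/M}\,|\Pi Y|=\sqrt{C_2M}\,|\Pi Y|.
\]
It follows that
\[
\E|\Pi Y|^2\le\E[|Y|\,|\Pi Y|]\le\frac{CM}{\rho\sqrt{C_2}}\le\frac{\epsilon M}2
\]
for a suitable $C_2=C_2(\rho,\epsilon)$. The compression of $\cov(z)$ to the corresponding $M$-dimensional subspace thus has at least $M/2$ eigenvalues below $\epsilon$. By interlacing, so does $\cov(z)$. The network has at most $2d+18n+8M$ nodes, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Strong self-inhibition at $r$ nodes always gives $r$ eigenvalues below $\epsilon$. This settles the case $r>N/2$.

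Otherwise, let $d'=\min(d,\lceil\log N\rceil)\ge2$ and $k=\lfloor d/d'\rfloor$, so that $k\ge cr/\log N$. Define
\[
M_*=\left(\frac N{2kC_1\sqrt{\log N}}\right)^{(d'-1)/(2d'-1)}.
\]
If $M_*\ge2$, take $k$ disjoint copies of the network in Lemma~\ref{Lblock}, with parameters $d'$ and $M=\lfloor M_*\rfloor$. Their total rank is at most $2d'k\le r$, and they use at most $r+N/2\le N$ nodes. Leave the other nodes unconnected. This gives at least $kM_*/4$ eigenvalues below $\epsilon$. If $M_*<2$, the count $r$ already exceeds $kM_*/4$.

The exponent in $M_*$ equals $1/2-1/(4d'-2)$, so
\[
kM_*\ge c\sqrt{Nk}\,(\log N)^{-1/4}N^{-1/(4d'-2)}\ge c\sqrt{Nr}\,(\log N)^{-3/4}N^{-1/(4d'-2)}.
\]
Either $d'=d$, or $d'\ge\log N$ and the last factor is at least $e^{-1/3}$. The theorem follows in both cases.
\end{proof}

\section{Proof of the conditions for low-dimensional suppression}\label{Aprop}

\begin{proof}[Proof of Proposition~\ref{P1}]
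Let $dz=f(z)\,dt+\sqrt2\,dB$ be a stationary diffusion with finite variance, where $f$ is $C^1$ with bounded Jacobian $Df$. For a unit vector $e$ and $\ell>0$, we claim that
\begin{equation}\label{CR}
\|Df(z)e\|_2\le\ell\quad\Longrightarrow\quad\var(e\cdot z)\ge1/\ell.
\end{equation}
This is a standard Cram\'er--Rao argument on path space. On $[0,T]$, let $a(t)=\sinh(\ell t)/\sinh(\ell T)$. The path $z+sae$ solves the same equation after $B$ is shifted by the bounded drift $[sa'e+f(z)-f(z+sae)]/\sqrt2$. Let $\mathcal L_s$ be the Girsanov density that makes the shifted process Brownian. Then $\E[\mathcal L_s(e\cdot z(T)+s)]=\E[e\cdot z(T)]$, so $s^2\le\var(\mathcal L_s)\var(e\cdot z)$. As $s\to0$,
\[
\frac{\var(\mathcal L_s)}{s^2}\to\frac12\int_0^T\E|a'e-a\,Df(z)e|^2dt\le\frac12\int_0^T(a'+\ell a)^2dt=\frac\ell{1-e^{-2\ell T}}.
\]
Letting $T\to\infty$ proves Eq.~\eqref{CR}.

For (a), we have $|Df(z)e|\le L_1+L_2\sigma_{k+1}$ whenever $e$ is orthogonal to the first $k$ right singular vectors of $W$. The min--max principle gives the assertion.

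For (b), sum Eq.~\eqref{CR}, in the form $\var(e\cdot z)^{-2}\le\E|Df(z)e|^2$, over $j$ orthonormal eigenvectors with eigenvalues below $1/(2+2\rho)$. Since $0\le\tanh'\le1$, this gives $(2+2\rho)\sqrt j\le(1+\rho)\sqrt j+\|W_0\|_F$. Hence $j\le\|W_0\|_F^2$.

For (c), let $z^\circ=\xi+b+\E y+KW_1\tanh(z^\circ)$ be the network with the same input and constant feedback. The square roots of the eigenvalues of $\cov(z^\circ)$ lie in $\mathcal B$. The lower bound follows from the proof of Eq.~\eqref{floor} with constant $y$. The upper bound follows from the Gaussian Poincar\'e inequality, because $z^\circ(0)$ is a $1/(1-\rho)$-Lipschitz function of $\xi$ in the supremum norm.

At time zero, put $\Delta=z-z^\circ$ and $\delta=y-\E y$. Stationarity gives $\|\Delta-\delta\|_2\le\rho\|\Delta\|_2$. The vector $\delta$ is centered and lies in a fixed subspace of dimension at most $r$. By Eq.~\eqref{ball},
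\[
\frac{\|\delta\|_2^2}{1+\rho}\le\E[\Delta\cdot\delta]\le\sqrt r\Big(\sqrt{\lambda_1}+\frac{\sqrt v}{1-\rho}\Big)\|\delta\|_2.
\]
Therefore $\|\Delta\|_2^2\le\|\delta\|_2^2/(1-\rho)^2\le Cr(1+\lambda_1)$. Equation~\eqref{mirsky}, with constant $\theta$, completes the proof.
\end{proof}

\end{document}
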